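\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{notation}[thm]{Notation}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Exact spectral results on the Lindley process with Laplace-type jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Lindley process killed on leaving $[0,h)$. Each jump is a constant $\mu$, plus $p\ge1$ and minus $q\geq 1$ independent exponential variables; Laplace jumps correspond to $p=q=1$. For $\mu\neq0$ and $m=\lceil h/|\mu|\rceil$, we prove that the transition operator has exactly $qm$ (if $\mu>0$) or $pm+1$ (if $\mu<0$) nonzero eigenvalues, all simple and positive. After $m$ steps, the laws of the surviving position and of the first exit time are exact finite sums of geometric sequences. For $\mu=0$ the spectrum is infinite. For every $\mu$, the exit time from the starting point $0$ is distributed as one plus a sum of independent geometric and Bernoulli variables, and we determine how many there are of each kind. For Laplace jumps, symmetric or not, we give the generating function of the exit time explicitly.
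\end{abstract}

\section{Introduction}

A random walk confined to finitely many states is governed by a matrix, and its exit time law can be read from finitely many eigenvalues. When the jumps have a density, the matrix becomes an integral operator. One then expects infinitely many eigenvalues, and a finite expansion is normally only an approximation. This paper describes a family of walks with continuous jumps for which a finite expansion is exact.

The walks in question are Lindley processes \cite{Lindley},
\begin{equation}\label{Lindley}
W_n=\max(0,W_{n-1}+Z_n),\qquad W_0=x\geq0,
\end{equation}
with i.i.d.\ increments $Z_n$. In a single server queue $W_n$ is a waiting time. In change point detection it is Page's CUSUM statistic \cite{Page}, and its first exit time (FET) from $[0,h)$ is the run length of the test.

Exact results on the run length are available for a few jump laws. For exponential observations, Vardeman and Ray \cite{VR} computed its mean and Gan \cite{Gan} gave recursions for its distribution. For Erlang observations, Knoth \cite{Knoth} studied the quasi-stationary regime and obtained a geometric approximation. For phase-type observations, Ivanovs and Yamazaki \cite{IY} expressed the generating function and the mean through scale matrices. The closest work to ours is that of Lucrezia, Sacerdote and Zucca \cite{LSZ}, who treat symmetric Laplace jumps with location $\mu$. They write the density of $W_n$ and the FET probabilities as piecewise exponential polynomials, whose coefficients are computed by recursions in $n$. They solve the FET recursion when $h\le\mu$.

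A second line of work concerns the shape of passage time laws. For a birth and death process started from its lowest state, the passage time is a sum of independent exponential variables, and there is a discrete time analogue \cite{Keilson,Fill}. Karlin \cite{Karlin} and Assaf, Shaked and Shanthikumar \cite{ASS} linked total positivity of a transition kernel to P\'olya frequency properties of passage times. In view of the description of P\'olya frequency sequences in \cite{AESW}, geometric and Bernoulli factors are therefore to be expected. This does not say how many factors there are, or whether they are distinct. The oscillation theory of Gantmacher and Krein \cite{GK} does not apply to our kernels when $\mu\ne0$, because all their principal minors of large order vanish. For singular totally nonnegative matrices, see \cite{FGJ}.

We allow each jump to have $p\geq1$ upward and $q\geq1$ downward exponential components, with arbitrary rates. For $\mu\neq0$ we prove that the killed process has finitely many nonzero eigenvalues, we find their exact number, and we show that they are simple and positive (Theorem \ref{T:spec}). We then obtain the FET law for all $n>\lceil h/|\mu|\rceil$ as a finite sum of minimal length, and its complete factorization when $x=0$ (Theorem \ref{T:FET}). The same theorems show that finiteness fails for $\mu=0$. These are the main results; to our knowledge the exact counts and the simplicity of the spectrum for $\mu\ne0$ are new even for symmetric Laplace jumps. For $p=q=1$, Theorems \ref{T:neg} and \ref{T:pos} make the FET law explicit. Together with Proposition \ref{P:free}, which rests on classical queueing arguments, they replace the recursions of \cite{LSZ} by closed formulae.

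Section 2 introduces the process and two classical tools. Sections 3 and 4 state the results on the position and on the FET, and Sections 5 and 6 contain the respective proofs. Section 7 discusses the role of the parameters.

\section{Lindley process with Laplace-type increments}

Let $p,q\ge1$ and $\mu\in\mathbb R$. We say that the increments are \emph{of type $(p,q)$ with location $\mu$} if they are distributed as
\begin{equation}\label{Z}
Z=\mu+\sum_{i=1}^p\frac{E_i}{a_i}-\sum_{j=1}^q\frac{E'_j}{b_j},
\end{equation}
where the $E_i,E'_j$ are independent standard exponential variables. The rates $a_i,b_j>0$ need not be distinct. We write $f$ for the density of $Z$ and $F$ for its distribution function. The density is positive and Lipschitz. With $\partial$ denoting differentiation, it is annihilated by $\prod_i(\partial+a_i)$ on $(\mu,\infty)$ and by $\prod_j(\partial-b_j)$ on $(-\infty,\mu)$. For bounded Borel $g$ we have, in the sense of distributions,
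\begin{equation}\label{L}
L\,\EE g(\cdot+Z)=g(\cdot+\mu),\qquad L=\prod_{i=1}^p\Big(1-\frac{\partial}{a_i}\Big)\prod_{j=1}^q\Big(1+\frac{\partial}{b_j}\Big).
\end{equation}

Type $(1,1)$ is the asymmetric Laplace law, and we then write $a,b$ for the rates. The case studied in \cite{LSZ} is $a=b=1/\sigma$. Unequal rates already occur in the CUSUM example of that paper, where Laplace observations of scale $\sigma_0$ undergo an exponential tilt $\theta\in(0,1/\sigma_0)$. The log-likelihood ratio has location $\log(1-\sigma_0^2\theta^2)<0$. Both of its rates equal $1/(\sigma_0\theta)$ before the change, while $a=1/(\sigma_0\theta)-1$ and $b=1/(\sigma_0\theta)+1$ after it.

Fix $h>0$ and, for $0\le x\le h$, put
\[
N=\min\{n\geq1:W_n\geq h\},\qquad P(n|x)=\PP_x(N=n),\qquad G(x,z)=\EE_x z^N .
\]
For $g\in C[0,h]$, let $\tilde g$ equal $g(0)$ on $(-\infty,0)$, $g$ on $[0,h)$, and $0$ on $[h,\infty)$. The transition operator of the killed process is
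\begin{equation}\label{K}
Kg(x)=\EE\tilde g(x+Z)=g(0)F(-x)+\int_0^hf(y-x)g(y)\,dy .
\end{equation}
It acts on $C[0,h]$ with norm $F(h)<1$. With $\varrho(x)=\PP(x+Z\geq h)=1-K1(x)$, the Markov property gives
\begin{equation}\label{Markov}
K^ng(x)=\EE_x[g(W_n);N>n],\qquad P(n|x)=K^{n-1}\varrho(x),\qquad G(\cdot,z)=z(I-zK)^{-1}\varrho .
\end{equation}

\begin{notation}
We set $\delta=|\mu|$, $m=\lceil h/\delta\rceil$ and
\begin{equation}\label{dr}
(d,r)=\begin{cases}\big(qm,\ (q+1)m-1\big)&\text{if }\mu>0,\\ \big(pm+1,\ (p-1)m\big)&\text{if }\mu\leq0.\end{cases}
\end{equation}
For $\mu=0$ we read $m=\infty$ and $0\cdot\infty=0$. Also, $t^+=\max(t,0)$, and $[s^k]$ extracts the coefficient of $s^k$ from a power series.
\end{notation}

We use the following two classical results.

\medskip\noindent{\bf The Schoenberg--Whitney theorem} \cite{SW}. \emph{Let $f$ be the density of \eqref{Z}, and let $x_1<\dots<x_k$ and $y_1<\dots<y_k$. Then $\det[f(y_j-x_i)]\geq0$. The determinant is positive if and only if}
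\begin{equation}\label{SW}
y_{i-p}<x_i+\mu<y_{i+q},\qquad i=1,\dots,k,
\end{equation}
\emph{where $y_j=-\infty$ for $j<1$ and $y_j=+\infty$ for $j>k$.}

\medskip\noindent{\bf Fredholm's theorem} (see \cite{GGK}). \emph{Let $T$ be the integral operator on $C(X)$ with continuous kernel $\mathsf k$, relative to a finite measure $\eta$ on a compact metric space $X$. Then}
\begin{equation}\label{Fred1}
D(z)=\sum_{k\geq0}\frac{(-z)^k}{k!}\int_{X^k}\det[\mathsf k(y_i,y_j)]\,d\eta^{\otimes k}
\end{equation}
\emph{is entire. Its zeros are the reciprocals of the nonzero eigenvalues of $T$, and their orders are the algebraic multiplicities. If $D(z)\ne0$ and $g\in C(X)$, then}
\begin{equation}\label{Fred2}
D(z)\,(I-zT)^{-1}g(x)=\sum_{k\geq0}\frac{(-z)^k}{k!}\int_{X^k}\det\begin{pmatrix}g(x)&\mathsf k(x,y_j)\\ g(y_i)&\mathsf k(y_i,y_j)\end{pmatrix}d\eta^{\otimes k}.
\end{equation}

\section{Distribution of $W_n$}

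We start with a rank bound. It needs much less than \eqref{Z}, since the jump density may be arbitrary on one side of $\mu$.

\begin{lemma}\label{L:rank}
Let $f$ be any probability density and define $K$ by \eqref{K}. Suppose that $f$ coincides with a solution $f_0$ of a homogeneous linear differential equation with constant coefficients, either
\begin{itemize}
\item of order $q$ on $(-\infty,\mu)$, for some $\mu>0$, or
\item of order $p$ on $(\mu,\infty)$, for some $\mu<0$.
\end{itemize}
Then $K^m$ has rank at most $d$.
\end{lemma}

For increments of type $(p,q)$ the bound is attained, whatever the rates.

\begin{thm}\label{T:spec}
Let the increments be of type $(p,q)$ with location $\mu\in\mathbb R$. Then $K$ has exactly $d$ nonzero eigenvalues. They are algebraically simple and can be listed as $1>\lambda_1>\lambda_2>\dots>0$. The eigenfunctions $\varphi_k$ can be normalized by $\varphi_k(0)=1$.

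If $\mu\neq0$, there are finite signed measures $\nu_1,\dots,\nu_d$ on $[0,h]$ such that, for all $x\in[0,h]$ and all Borel sets $B\subset[0,h]$,
\begin{equation}\label{expansion}
\PP_x(W_n\in B,\ N>n)=\sum_{k=1}^d\lambda_k^n\,\varphi_k(x)\,\nu_k(B),\qquad n\geq m .
\end{equation}
\end{thm}

For completeness we also record the law of the process without killing, for type $(1,1)$. Let $S_n=Z_1+\dots+Z_n$. Convolving two gamma densities shows that $S_n$ has density
\begin{equation}\label{fn}
f_n(n\mu+t)=(ab)^ne^{-at^+-b(-t)^+}\sum_{j=0}^{n-1}\binom{n-1+j}{j}\frac{|t|^{n-1-j}}{(n-1-j)!\,(a+b)^{n+j}} .
\end{equation}

\begin{prop}\label{P:free}
Let the increments be of type $(1,1)$, let $x,u\geq0$ and $n\ge1$, and let $E$ be a standard exponential variable independent of the walk. If $\mu\leq0$, then
\begin{equation}\label{free1}
\PP_x(W_n>u)=\PP(S_n>u-x)+\sum_{k=1}^{n-1}\frac{(1+au)f_k(u)+uf_k'(u)}{ka}\,\PP\Big(S_{n-k}+\frac Ea\leq-x\Big),
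\end{equation}
where $f_k'$ is the right derivative. If $\mu\geq0$, then
\begin{align}
\PP_x(W_n>u)&=\PP(S_n>u-x)+\sum_{k=1}^{n-1}c_k\,\PP\Big(u<S_{n-k}\leq u+\frac Eb\Big),\label{free2}\\
c_k&:=\PP_x(W_k=0)=\frac1k\Big(b\int_x^\infty yf_k(-y)\,dy-xf_k(-x)\Big).\label{ck}
\end{align}
\end{prop}

\begin{rem}
For $a=b$, Proposition \ref{P:free} gives in closed form the laws described recursively in \cite[Theorems 3.4, 3.8, 3.9]{LSZ}. We claim no novelty for its method. The process is a $GI/M/1$ waiting time sequence if $\mu\le0$ and an $M/G/1$ one if $\mu\ge0$, and we use Lagrange inversion in the manner of Tak\'acs \cite{Takacs}.
\end{rem}

\section{First exit time of $W_n$}

Theorem \ref{T:FET} holds for all types. The explicit formulae for Laplace jumps follow in Theorem \ref{T:neg} ($\mu\le0$) and Theorem \ref{T:pos} ($\mu>0$).

\begin{thm}\label{T:FET}
Let the increments be of type $(p,q)$ with location $\mu\in\mathbb R$. Let $d,r$ be given by \eqref{dr}, and let $\lambda_k,\varphi_k$ be as in Theorem \ref{T:spec}.
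\begin{enumerate}
\item[(i)] If $W_0=0$, then
\begin{equation}\label{decomp}
N\ \overset{\rm law}{=}\ 1+\sum_{k=1}^dX_k+\sum_{j=1}^rB_j .
\end{equation}
The summands are independent, $\PP(X_k=n)=(1-\lambda_k)\lambda_k^n$ for $n\geq0$, and each $B_j$ is a Bernoulli variable with parameter $\pi_j\in(0,1)$.
\item[(ii)] If $\mu\ne0$, then for all $x\in[0,h]$
\begin{equation}\label{Pn}
P(n|x)=\sum_{k=1}^d\gamma_k\,\varphi_k(x)\,\lambda_k^{n-1},\qquad n>m,
\end{equation}
where
\begin{equation}\label{gamma}
\gamma_k=(1-\lambda_k)\prod_{l\neq k}\frac{1-\lambda_l}{1-\lambda_l/\lambda_k}\ \prod_{j=1}^r\Big(1-\pi_j+\frac{\pi_j}{\lambda_k}\Big).
\end{equation}
In particular $(-1)^{k-1}\gamma_k>0$.
\item[(iii)] If $\mu\neq0$, the least order of a homogeneous linear recurrence with constant coefficients satisfied by $P(n|0)$ for all large $n$ is $d$. If $\mu=0$, there is no such recurrence. If $\mu>0$, formula \eqref{Pn} fails for $x=0$ and $n=m$.
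\end{enumerate}
\end{thm}

Now let $p=q=1$. Put $(\alpha,\beta)=(a,b)$ if $\mu\leq0$, and $(\alpha,\beta)=(b,a)$ if $\mu>0$. For $i,j\geq0$, let $w_{i,j}(t)=0$ when $t<0$. On $[0,\infty)$, let $w_{i,j}$ be the convolution $1*(\alpha e^{\alpha t})^{*i}*(\beta e^{-\beta t})^{*j}$. Inverting its Laplace transform $\alpha^i\beta^j/(s(s-\alpha)^i(s+\beta)^j)$ by residues gives, for $t\ge0$,
\[
w_{i,j}(t)=(-1)^i+\alpha^i\beta^j\left(e^{\alpha t}\,[s^{i-1}]\frac{e^{st}}{(\alpha+s)(\alpha+\beta+s)^j}+e^{-\beta t}\,[s^{j-1}]\frac{e^{st}}{(s-\beta)(s-\alpha-\beta)^i}\right).
\]
Define
\begin{equation}\label{Y}
Y_l(t,z)=\sum_{k\geq0}(-z)^k\,w_{k+l,k}(t-k\delta)\quad(l=0,1,2),\qquad \kappa=\Big(1+\frac\alpha\beta\Big)e^{\alpha(h+\delta)} .
\end{equation}
If $\mu\neq0$ and $t\leq h$, only the terms with $k\leq m-1$ can be nonzero.

\begin{thm}\label{T:neg}
Let the increments be of type $(1,1)$ with $\mu\leq0$, and put
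\[
\Phi(x,z)=1+(1-z)Y_1(x,z),\qquad \Delta(z)=z+(1-z)\big(\kappa-zY_2(h,z)\big).
\]
Then $G(x,z)=z\Phi(x,z)/\Delta(z)$ for $0\le x\le h$. If $\mu<0$, then $\Delta$ is a polynomial of degree $m+1$ whose zeros are the distinct numbers $z_k=1/\lambda_k>1$, and
\begin{equation}\label{Pneg}
P(n|x)=-\sum_{k=1}^{m+1}\frac{\Phi(x,z_k)}{\Delta'(z_k)}\,z_k^{-n},\qquad n\geq1 .
\end{equation}
\end{thm}

\begin{thm}\label{T:pos}
Let the increments be of type $(1,1)$ with $\mu>0$, and put
\[
H=Y_0+Y_1,\qquad \Delta(z)=\kappa-z\,(Y_0+2Y_1+Y_2)(h,z).
\]
Then, for $0\le x\le h$,
\begin{equation}\label{Upos}
\sum_{n\geq0}\PP_x(N>n)z^n=Y_0(h-x,z)+\frac{zH(h,z)H(h-x,z)}{\Delta(z)} .
\end{equation}
The polynomial $\Delta$ has degree $m$, its zeros are the distinct numbers $z_k=1/\lambda_k>1$, and
\begin{equation}\label{Ppos}
\PP_x(N>n)=-\sum_{k=1}^{m}\frac{H(h,z_k)H(h-x,z_k)}{\Delta'(z_k)}\,z_k^{-n},\qquad n\geq m .
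\end{equation}
\end{thm}

\begin{corollary}\label{C:zero}
Let the increments be of type $(1,1)$ with $\mu=0$ and $a=b=1/\sigma$. Then \eqref{decomp} has no Bernoulli terms, and $\lambda_k=1/(1+\omega_k^2)$, where $\omega_k>0$ solves
\[
\omega_kh/\sigma+2\arctan\omega_k=(k-\tfrac12)\pi,\qquad k\geq1 .
\]
\end{corollary}

\begin{rem}
The $Y_l$ play the role of scale functions. The two generating functions above have the same form as the passage identities for reflected processes with one-sided jumps used in \cite{IY}. The information on the zeros of $\Delta$, which makes the inversions \eqref{Pneg} and \eqref{Ppos} possible, comes from Theorems \ref{T:spec} and \ref{T:FET}.
\end{rem}

\section{Proofs of the results on the position}

\subsection{Proof of Lemma \ref{L:rank}}
\begin{proof}
We split $K=Q+V$ into a finite rank part and a Volterra part, as is customary for semi-separable kernels \cite{GM}. Here the shift $\mu$ makes $V$ nilpotent. Let $\mathcal E$ be the span of the functions $x\mapsto f_0(y-x)$, $y\in\mathbb R$. Its dimension is at most the order of the differential equation.

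{\bf Case $\mu>0$.} Put
\[
Qg(x)=\int_{-\infty}^hf_0(y-x)\tilde g(y)\,dy,\qquad Vg(x)=\int_{\min(x+\mu,h)}^h(f-f_0)(y-x)\,g(y)\,dy .
\]
Then $K=Q+V$ and $Qg\in\mathcal E$. By induction, $V^jg(x)=0$ for $j\ge1$ and $x\geq h-j\mu$. Hence $V^m=0$.

{\bf Case $\mu<0$.} We have $Kg(x)=g(0)+\int_0^\infty f(y-x)(\tilde g(y)-g(0))\,dy$. Put
\[
Qg(x)=g(0)+\int_0^\infty f_0(y-x)(\tilde g(y)-g(0))\,dy,\qquad Vg(x)=\int_0^{(x-\delta)^+}(f-f_0)(y-x)(g(y)-g(0))\,dy .
\]
Then $K=Q+V$, $Qg\in\operatorname{span}\{1\}+\mathcal E$ and $V1=0$. By induction, $V^jg(x)=0$ for $j\geq1$ and $x\leq j\delta$. Hence $V^m=0$.

In both cases, telescoping gives
\begin{equation}\label{tele}
K^m=K^m-V^m=\sum_{j=0}^{m-1}V^jQK^{m-1-j}.
\end{equation}
The range of $K^m$ therefore lies in $\sum_{j<m}V^j\mathcal E$ if $\mu>0$, and in $\operatorname{span}\{1\}+\sum_{j<m}V^j\mathcal E$ if $\mu<0$. These spaces have dimension at most $d$.
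\end{proof}

\subsection{Auxiliary lemmas}
From now on the increments are of type $(p,q)$.

\begin{lemma}\label{L:det}
There are entire functions $D(z)=\sum_k(-1)^kD_kz^k$ and $R(z)=\sum_kR_kz^k$, with $D_0=1$, such that:
\begin{enumerate}
\item[(a)] the zeros of $D$ are the reciprocals of the nonzero eigenvalues of $K$, counted with algebraic multiplicity, and $G(0,z)=zR(z)/D(z)$;
\item[(b)] $D_k>0$ for $k\leq d$ and $R_k>0$ for $k\leq r$, while all other coefficients vanish;
\item[(c)] $D$ and $R$ have order at most $2/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Add to $[0,h]$ an isolated point $*$, which represents the atom at the origin. Let $\eta$ be Lebesgue measure plus a unit mass at $*$. Put $\mathsf k(x,y)=f(y-x)$, $\mathsf k(x,*)=F(-x)$ and $\mathsf k(*,\cdot)=\mathsf k(0,\cdot)$. This kernel is continuous. Its operator maps into the subspace $\{g:g(*)=g(0)\}$, a copy of $C[0,h]$ on which it acts as $K$. So the two operators have the same nonzero eigenvalues, with the same multiplicities. We take $D$ from \eqref{Fred1}, and $R$ from \eqref{Fred2} with $g=\varrho$ and $x=0$. Then (a) follows from \eqref{Markov}.

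(b) In \eqref{Fred1} the integrand vanishes if two variables equal $*$. Ordering the variables and writing $F(-x)=\int_{-\infty}^0f(t-x)\,dt$, we get
\begin{equation}\label{Dk}
D_k=\int_{t_1<\dots<t_k<h,\ t_2>0}\det[f(t_j-t_i^+)]_{i,j=1}^k\,dt ,
\end{equation}
where the condition on $t_2$ is absent if $k=1$. In \eqref{Fred2} with $x=0$, the integrand vanishes if one variable equals $*$, because two rows then coincide. Move the first column to the last place, which cancels the sign $(-1)^k$, and write $\varrho(x)=\int_h^\infty f(t-x)\,dt$. With $t_0=0$, we get
\begin{equation}\label{Rk}
R_k=\int_{0<t_1<\dots<t_k<h<t_{k+1}}\det[f(t_j-t_{i-1})]_{i,j=1}^{k+1}\,dt .
\end{equation}
By the Schoenberg--Whitney theorem both integrands are nonnegative. Since \eqref{SW} is an open condition, each integral is positive exactly when \eqref{SW} holds somewhere in its domain.

We use the following fact, for $\delta>0$ and an integer $s\geq1$.
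\begin{quote}
(S) There are points $u_1<\dots<u_k$ in $[0,h)$ with $u_{i+s}-u_i>\delta$ for all $i\leq k-s$ if and only if $k\leq sm$. In that case one may choose either $u_1=0$ or $u_1>0$.
\end{quote}
Indeed, $k>sm$ would give $u_{sm+1}-u_1>m\delta\geq h$. Conversely, choose $\delta'>\delta$ with $(m-1)\delta'<h$, and place at most $s$ points very close to each of $0,\delta',\dots,(m-1)\delta'$.

For \eqref{Dk}, condition \eqref{SW} reads $t_{i-p}<t_i^++\mu<t_{i+q}$.
\begin{itemize}
\item If $\mu>0$, the left inequalities always hold. By (S), the right ones can be met exactly when $k\leq qm$.
\item If $\mu<0$, the right inequalities always hold. The left inequality involving $t_1$ is met by taking $t_1$ very negative. The others concern $t_2,\dots,t_k$, and can be met exactly when $k-1\leq pm$.
\item If $\mu=0$, all inequalities hold.
\end{itemize}

For \eqref{Rk}, condition \eqref{SW} reads
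\[
t_{i+1-p}<t_i+\mu\quad(p\leq i\leq k),\qquad t_i+\mu<t_{i+1+q}\quad(0\leq i\leq k-q).
\]
\begin{itemize}
\item If $\mu>0$, the first group always holds. The inequality involving $t_{k+1}$ is met by taking $t_{k+1}$ large. By (S) applied to $t_0,\dots,t_k$, the others can be met exactly when $k+1\leq(q+1)m$.
\item If $\mu\leq0$, the second group always holds. For $p=1$ the first group is impossible unless $k=0$. For $p\geq2$ it always holds if $\mu=0$, and if $\mu<0$ it can be met exactly when $k\leq(p-1)m$.
\end{itemize}

(c) Consider a determinant of size $n\geq2$ in \eqref{Fred1} or \eqref{Fred2}, and identify $*$ with $0$ as a row variable. As functions of the row variable, all columns are bounded by some constant $C$ and are $C$-Lipschitz. Order the rows and subtract from each one its predecessor. The $n-1$ gaps between the row variables have sum at most $h$. Hence Hadamard's inequality bounds the determinant by $(C\sqrt n)^n(h/(n-1))^{n-1}$. It follows that $D_k,R_k\leq C_1^kk^{-3k/2}$ for $k\geq1$ and some $C_1$, which gives (c).
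\end{proof}

Next we count sign changes, in the tradition of Sturm and of \cite{GK}. For a real function $g$ and an interval $J$, let $A(g;J)$ be the supremum of the lengths of increasing sequences in $J$ along which $g$ takes nonzero values of alternating signs. It is $0$ if $g$ vanishes on $J$. We write $A(g)$ when $J$ is the whole domain of $g$. If $g_n\to g$ pointwise, then $A(g)\leq\liminf A(g_n)$.

\begin{lemma}\label{L:sign}
Let $g$ be a bounded real Borel function on $\mathbb R$ and let $u=\EE g(\cdot+Z)$. Then $u\in C^1$, and:
\begin{enumerate}
\item[(a)] $A(u)\leq A(g)$;
\item[(b)] if $u(x_0)=0$, $J$ is an open half-line with endpoint $x_0$, and $A(u;J)\geq1$, then $A(u;J)+1\leq A(g)$;
\item[(c)] if $u(x_0)=u'(x_0)=0$ and $A(u)\geq1$, then $A(u)+1\leq A(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $g\mapsto u$ is the composition, in any order, of a translation and of the operators $T^+_{a_i}$ and $T^-_{b_j}$, where
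\[
T^+_av(x)=\int_x^\infty ae^{-a(y-x)}v(y)\,dy,\qquad T^-_bv(x)=\int_{-\infty}^xbe^{-b(x-y)}v(y)\,dy .
\]
Let $w=T_b^-v$ with $v$ bounded. Then $e^{bx}w(x)$ is the primitive of $be^{bx}v(x)$ that vanishes at $-\infty$. If this primitive has a nonzero increment over an interval, then $v$ takes the sign of the increment inside that interval.

Suppose that $w$ alternates at $x_1<\dots<x_k$. The intervals $(-\infty,x_1),(x_1,x_2),\dots,(x_{k-1},x_k)$ then supply $k$ points of alternation for $v$. Thus $A(w)\leq A(v)$. Suppose also that $w(x_0)=0$, and put $J_-=(-\infty,x_0)$ and $J_+=(x_0,\infty)$. If $x_k<x_0$, the interval $(x_k,x_0)$ supplies one more point. If $x_0<x_1$, we may use $(x_0,x_1)$ in place of $(-\infty,x_1)$. Therefore
\begin{equation}\label{rolle}
A(v;J_+)\geq A(w;J_+),\qquad A(v;J_-)\geq A(w;J_-)+1\ \text{ if }A(w;J_-)\geq1 .
\end{equation}
The same statements hold for $T_a^+$, with $J_-$ and $J_+$ exchanged. This proves (a). Since $p,q\geq1$, an operator of either kind can be applied last, and (b) follows.

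Now write $u=T^-_{b_1}w$ and $w=T^+_{a_1}v$, where $A(v)\leq A(g)$. As $w$ is continuous, $u\in C^1$ and $w=u+u'/b_1$. Under the hypothesis of (c), $w(x_0)=0$. Let $n_\pm=A(u;J_\pm)$, so that $A(u)\leq n_-+n_+$. Using \eqref{rolle} and its mirror image, we get $A(v;J_\pm)\geq n_\pm+1$ on each side where $n_\pm\geq1$. Two alternating sequences can be joined after dropping at most one point. Hence $A(v)\geq n_-+n_++1$, which proves (c).
\end{proof}

Let $g\in C[0,h]$ be real, with $1\le A(g)<\infty$. Since $A(\tilde g)=A(g)$, Lemma \ref{L:sign} gives
\begin{equation}\label{drop}
\begin{gathered}
A(Kg)\leq A(g),\ \text{ with strict inequality if $Kg$ vanishes at $0$ or at $h$,}\\
\text{or if $Kg$ and $(Kg)'$ have a common zero in $(0,h)$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{L:finite}
Let $g\in C[0,h]$ be a generalized eigenfunction of $K$ for a nonzero eigenvalue, or a solution of $g=zKg+z\varrho$ for some $z\in\mathbb C$. Then $A(\operatorname{Re}(\zeta g))<\infty$ for every $\zeta\in\mathbb C$.
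\end{lemma}

\begin{proof}
Let $\mathcal P$ be the space of continuous functions that are exponential polynomials on each interval of some finite partition of $[0,h]$. It suffices to show that $g\in\mathcal P$.

Let $\mu\neq0$. The operators $K$ and $V$ preserve $\mathcal P$, and $\varrho=1-K1\in\mathcal P$. By \eqref{tele}, the range of $K^m$ lies in $\mathcal P$. This range contains the generalized eigenfunctions. In the other case, $g=z^mK^mg+\sum_{n=1}^mz^nK^{n-1}\varrho\in\mathcal P$.

Let $\mu=0$. By \eqref{L}, on $(0,h)$ we have $LKv=v$ for all $v\in C[0,h]$, and so $L\varrho=0$. Thus $(K-\lambda)^jg=0$ implies $(1-\lambda L)^jg=0$, and $g=zKg+z\varrho$ implies $Lg=zg$. In both cases $g$ is an exponential polynomial.
\end{proof}

\subsection{Proof of Theorem \ref{T:spec}}
\begin{proof}
{\bf Step 1: the number of eigenvalues.} We use Lemma \ref{L:det}. If $\mu\neq0$, then $D$ is a polynomial of degree $d$. If $\mu=0$, then $D$ is a transcendental entire function of order less than one, so it has infinitely many zeros. Thus $K$ has $d$ nonzero eigenvalues, counted with multiplicity. They have modulus less than one. None is negative, because $D(z)\geq1$ for $z\leq0$.

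{\bf Step 2: the eigenvalues are real.} Suppose that $K\varphi=\rho e^{i\theta}\varphi$, with $\varphi\neq0$, $\rho>0$ and $\theta\notin\pi\mathbb Z$. Put $g_t=\operatorname{Re}(e^{it}\varphi)$. No $g_t$ vanishes identically, since otherwise $\varphi$ would be a multiple of a real function and the eigenvalue would be real. We have $Kg_t=\rho g_{t+\theta}$, and $A(g_t)<\infty$ by Lemma \ref{L:finite}.

Choose $t$ such that $g_{t+\theta}(0)=0$. By \eqref{drop}, $A(g_{t+n\theta})\leq A(g_t)-1$ for all $n\geq1$. Along a sequence of $n$ with $e^{in\theta}\to1$ we have $g_{t+n\theta}\to g_t$. This contradicts the lower semicontinuity of $A$.

{\bf Step 3: the eigenvalues are simple.} Let $K\varphi=\lambda\varphi$, with $\lambda>0$ and $\varphi\neq0$ real. Since $A(K\varphi)=A(\varphi)<\infty$, \eqref{drop} shows that $\varphi(0)\neq0$, that $\varphi(h)\neq0$, and that all zeros of $\varphi$ are simple. In particular the eigenspace is one-dimensional, and we may take $\varphi(0)=1$. Moreover, $A$ is constant on a neighbourhood of $\varphi$ in $C^1[0,h]$.

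If $\lambda$ were not algebraically simple, there would be a real $\psi$ with $K\psi=\lambda\psi+\lambda\varphi$. Then $\psi\in C^1[0,h]$. The functions $g_t=\psi+t\varphi$ are nonzero, have $A(g_t)<\infty$, and satisfy $Kg_t=\lambda g_{t+1}$. Since $g_t/t\to\varphi$ in $C^1$ as $|t|\to\infty$, we have $A(g_t)=A(\varphi)$ for large $|t|$. Choose $t_0$ with $g_{t_0}(0)=0$. For large $n$, \eqref{drop} gives
\[
A(\varphi)=A(g_{t_0-n})\geq A(g_{t_0-1})>A(g_{t_0})\geq A(g_{t_0+n})=A(\varphi),
\]
which is impossible.

{\bf Step 4: the expansion.} Let $\mu\neq0$. The range of $K^m$ contains the $d$ independent functions $\varphi_k$. By Lemma \ref{L:rank} it equals their span. Hence $K^mg=\sum_k\lambda_k^m\nu_k(g)\varphi_k$ for certain bounded linear functionals $\nu_k$ on $C[0,h]$, that is, finite signed measures. Applying $K^{n-m}$ and using \eqref{Markov}, we obtain \eqref{expansion}.
\end{proof}

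\subsection{Proof of Proposition \ref{P:free}}
\begin{proof}
Let $M(s)=\EE e^{sZ}=abe^{\mu s}/((a-s)(b+s))$ for $-b<s<a$. We recall Lagrange's formula. If $\psi$ and $\chi$ are analytic at $0$, $\psi(0)\ne0$, and $\xi=\xi(z)$ is the small solution of $\xi=z\psi(\xi)$, then $[z^k]\chi(\xi(z))=k^{-1}[\xi^{k-1}]\chi'(\xi)\psi(\xi)^k$ for $k\ge1$.

{\bf Case $\mu\leq0$.} By reversing the increments, $W_n$ has the law of $\max(0,S_1,\dots,S_{n-1},x+S_n)$. Let $\tau=\min\{k:S_k>u\}$. A jump that crosses $u$ is positive, so it exceeds $\mu$. Given $\tau=k$, the overshoot is therefore exponential with rate $a$. This gives \eqref{free1} with $\PP(\tau=k)$ in place of the fraction.

For $0<z<1$, let $\theta\in(0,a)$ solve $zM(\theta)=1$. Optional stopping of $z^ne^{\theta S_n}$ gives $\EE[z^\tau;\tau<\infty]=(1-\theta/a)e^{-\theta u}$. We apply Lagrange's formula with
\[
\xi=a-\theta,\qquad \psi(\xi)=\frac{abe^{\mu(a-\xi)}}{a+b-\xi},\qquad \chi(\xi)=\frac\xi a\,e^{-(a-\xi)u}.
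\]
By \eqref{fn}, $f_k(u)=[\xi^{k-1}]e^{-(a-\xi)u}\psi(\xi)^k$ for $u\ge0$. Also $a\chi'(\xi)=(1+au+u\partial_u)e^{-(a-\xi)u}$. Hence $\PP(\tau=k)$ equals the fraction in \eqref{free1}.

{\bf Case $\mu\geq0$.} Given $W_n=0$, the variable $W_{n-1}+Z_n$ is distributed as $-E/b$. Writing $\mathcal L$ for laws, we get
\begin{equation}\label{law}
\mathcal L(W_n)=\mathcal L(W_{n-1}+Z_n)+c_n\big(\mathcal L(0)-\mathcal L(-E/b)\big).
\end{equation}
Iterating gives \eqref{free2}.

For $0<z<1$, let $\theta\in(0,b)$ solve $zM(-\theta)=1$. Integrate $z^ne^{-\theta y}$ against \eqref{law} and sum over $n\geq1$. The sum telescopes to $\sum_{n\geq1}c_nz^n=(b/\theta-1)e^{-\theta x}$. Call this expression $\chi(\xi)$, with $\xi=b-\theta$. Then $\xi=z\psi(\xi)$, where $\psi(\xi)=abe^{-\mu(b-\xi)}/(a+b-\xi)$, and
\[
\chi'(\xi)=b\int_x^\infty ye^{-(b-\xi)y}\,dy-xe^{-(b-\xi)x}.
\]
By \eqref{fn}, $f_k(-y)=[\xi^{k-1}]e^{-(b-\xi)y}\psi(\xi)^k$ for $y\geq0$. Lagrange's formula now gives \eqref{ck}.
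\end{proof}

\section{Proofs of the results on the FET}

\subsection{Proof of Theorem \ref{T:FET}}
\begin{proof}
{\bf Step 1: the zeros of $R$ are negative.} By Lemma \ref{L:det}(b), $R>0$ on $[0,\infty)$. Suppose that $R(z)=0$ for some nonreal $z$. By Theorem \ref{T:spec}, $D(z)\neq0$. So $g=z(I-zK)^{-1}\varrho$ is well defined, and $g(0)=zR(z)/D(z)=0$. Let $\hat g$ equal $0$ on $(-\infty,0)$, $g$ on $[0,h)$, and $1$ on $[h,\infty)$. Then $g=z\,\EE\hat g(\cdot+Z)$ on $[0,h]$.

Choose $\zeta\in\mathbb C$ such that $s_n=\operatorname{Re}(\zeta z^{-n})\neq0$ for all $n\geq0$, and put
\[
g_n=\operatorname{Re}(\zeta z^{-n}\hat g),\qquad u_n=\EE g_n(\cdot+Z).
\]
By Lemma \ref{L:finite}, $A(g_n)<\infty$. We have $u_n=g_{n+1}$ on $[0,h)$, and in particular $u_n(0)=0$. Also $u_n(x)\to s_n\neq0$ as $x\to\infty$. Lemma \ref{L:sign}(b) therefore gives
\[
A(u_n;(0,\infty))\leq A(g_n)-1 .
\]

An alternating sequence for $g_{n+1}$ consists of points of $(0,h)$ and at most one point of $[h,\infty)$, where $g_{n+1}=s_{n+1}$. Deleting the latter point leaves an alternating sequence for $u_n$. If $s_ns_{n+1}>0$, we can keep that point by moving it far to the right. Hence
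\[
A(g_{n+1})\leq A(g_n),\quad\text{with strict inequality if }s_ns_{n+1}>0 .
\]
Strict inequality can occur only finitely often. So $(-1)^ns_n$ has constant sign for large $n$. But this sign is that of $\cos(t+n\theta)$, where $t=\arg\zeta$ and $\theta=\arg(-1/z)\notin\pi\mathbb Z$. The sequence $\cos(t+n\theta)$ has bounded partial sums and does not tend to zero, so its sign is not eventually constant. This contradiction proves the claim.

{\bf Step 2: proof of (i).} By Lemma \ref{L:det}, Theorem \ref{T:spec} and Step 1,
\[
D(z)=\prod_{k=1}^d(1-\lambda_kz),\qquad R(z)=R_0\prod_{j=1}^r(1+\rho_jz),\qquad\rho_j>0 .
\]
For $\mu=0$ this is Hadamard's factorization for order less than one, and $\sum\lambda_k$ and $\sum\rho_j$ are finite. Put $\pi_j=\rho_j/(1+\rho_j)$. Since $G(0,1)=1$, we get
\begin{equation}\label{product}
G(0,z)=z\prod_{k=1}^d\frac{1-\lambda_k}{1-\lambda_kz}\ \prod_{j=1}^r(1-\pi_j+\pi_jz).
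\end{equation}
This is the generating function of the right side of \eqref{decomp}.

{\bf Step 3: proof of (ii) and (iii).} Let $\mu\neq0$. By \eqref{Markov} and \eqref{expansion}, formula \eqref{Pn} holds with $\nu_k(\varrho)$ in place of $\gamma_k$. The partial fraction decomposition of \eqref{product} is
\[
\frac{G(0,z)}z=\Pi(z)+\sum_{k=1}^d\frac{\gamma_k}{1-\lambda_kz},
\]
where $\Pi$ is a polynomial and $\gamma_k$ is given by \eqref{gamma}. Comparing coefficients for large $n$ gives $\nu_k(\varrho)=\gamma_k$. Exactly $k-1$ factors in \eqref{gamma} are negative, and none is zero. This proves (ii).

A sequence eventually satisfies a recurrence of order at most $\ell$ exactly when its generating function is rational with at most $\ell$ finite poles, counted with multiplicity. By \eqref{product}, $G(0,\cdot)$ has exactly $d$ poles, all simple, and $d=\infty$ when $\mu=0$. Finally, if $\mu>0$, then $\Pi$ has degree exactly $r-d=m-1$. Its leading coefficient is the difference between the two sides of \eqref{Pn} at $x=0$ and $n=m$.
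\end{proof}

\subsection{Proof of Theorem \ref{T:neg}}
\begin{proof}
We begin with two facts that hold for either sign of $\mu$. We omit the argument $z$.

First, let $g$ be bounded and Borel. Let $u$ be bounded, $C^1$ and piecewise $C^2$ on $\mathbb R$. Then
\begin{equation}\label{unique}
Lu=g(\cdot+\mu)\ \text{ a.e.}\quad\Longrightarrow\quad u=\EE g(\cdot+Z).
\end{equation}
Indeed, by \eqref{L} the difference is a bounded combination of $e^{ax}$ and $e^{-bx}$, so it vanishes.

Second, the convolution formula for $w_{i,j}$ gives $(1-\partial/\alpha)w_{i+1,j}=-w_{i,j}$ and $(1+\partial/\beta)w_{i,j+1}=w_{i,j}$ away from $0$. Moreover, $w_{i,j}$ is continuous on $\mathbb R$ if $i+j\geq1$, and is $C^1$ if $i+j\geq2$. For $t\geq0$ we have $w_{0,0}=1$ and $w_{1,0}=e^{\alpha t}-1$. Let $\Lambda=(1-\partial/\alpha)(1+\partial/\beta)$. It follows that $Y_0,Y_1\in C^1[0,\infty)$ and that
\begin{align}
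\Lambda Y_0(t)&=1+zY_0(t-\delta),&\Lambda Y_1(t)&=-1+zY_1(t-\delta)\qquad(\text{a.e. }t>0),\label{Y1}\\
(1+\partial/\beta)Y_0(h+\delta)&=1-zY_1(h),&(1+\partial/\beta)Y_1(h+\delta)&=\kappa-1-zY_2(h).\label{Y2}
\end{align}
For $\delta=0$, termwise differentiation is justified by the two first order relations and by the bound $0\le w_{i,j}(t)\leq\alpha^i\beta^jt^{i+j}e^{\alpha t}/(i+j)!$.

Now let $\mu\leq0$, so that $\Lambda=L$. Define
\[
u(x)=\begin{cases}z+(1-z)e^{ax}&x<0,\\ \Phi(x)&0\leq x\leq h+\delta,\\ \Delta+Ce^{-bx}&x>h+\delta,\end{cases}
\]
with $C$ chosen to make $u$ continuous. The function $u$ is $C^1$ at $0$, because $Y_1(0)=0$ and $Y_1'(0)=a$. It is $C^1$ at $h+\delta$, because $(1+\partial/b)\Phi(h+\delta)=\Delta$ by \eqref{Y2}. By \eqref{Y1}, $Lu(x)=z\Phi((x-\delta)^+)$ for a.e.\ $x<h+\delta$, while $Lu(x)=\Delta$ for $x>h+\delta$. Thus \eqref{unique} gives
\[
\Phi=zK\Phi+\Delta\varrho\qquad\text{on }[0,h].
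\]
By \eqref{Markov}, $z\Phi(x,z)=\Delta(z)G(x,z)$ for $|z|\leq1$. Since $\Delta(0)=\kappa\neq0$, this proves the formula for $G$.

Let $\mu<0$. Then $\Delta$ has degree at most $m+1=d$. By \eqref{product}, $G(0,\cdot)$ has the $d$ distinct poles $1/\lambda_k$, and they must be zeros of $\Delta$. So they are all the zeros of $\Delta$, and they are simple. The degree of $z\Phi(x,z)$ is at most $m+1$. Hence $G(x,\cdot)$ is a constant plus the sum of its principal parts, and expanding these gives \eqref{Pneg}.
\end{proof}

\subsection{Proof of Theorem \ref{T:pos}}
\begin{proof}
The left side of \eqref{Upos} is $U=(I-zK)^{-1}1$. In the variable $t=h-x$, the operator $L$ becomes $\Lambda$. Take $|z|\le1$ so small that $\Delta(z)\neq0$, put $C=zH(h)/\Delta$, and define
\[
v(t)=\begin{cases}1+Ce^{bt}&t<0,\\ Y_0(t)+CH(t)&0\leq t\leq h+\delta,\\ 1+zv(h)+C'e^{-at}&t>h+\delta,\end{cases}
\]
with $C'$ chosen to make $v$ continuous. On $[0,\delta]$ we have $Y_0=1$ and $H=e^{bt}$, so $v$ is smooth at $0$. It is $C^1$ at $h+\delta$ exactly when $(1+\partial/a)(Y_0+CH)(h+\delta)=1+zv(h)$. By \eqref{Y2}, this condition reads
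\[
1-zY_1(h)+C\big(\kappa-zY_1(h)-zY_2(h)\big)=1+zY_0(h)+zCH(h).
\]
It is equivalent to $C\Delta=zH(h)$, so it holds.

By \eqref{Y1}, $\Lambda(v-1)(t)$ equals $0$ for $t<\delta$, and equals $zv(\min(t-\delta,h))$ for a.e.\ $t>\delta$. Let $g(x)=v(h-x)$ on $[0,h]$. Applying \eqref{unique} to $x\mapsto v(h-x)-1$ gives $g-1=zKg$. Hence $g=U$, which is \eqref{Upos}.

By \eqref{product}, the function $U(0)=(1-G(0,z))/(1-z)$ has the $d=m$ distinct poles $1/\lambda_k$. Since $\deg\Delta\leq m$, these are all the zeros of $\Delta$, and they are simple. The polynomial part of the right side of \eqref{Upos} has degree at most $m-1$. Expanding the principal parts gives \eqref{Ppos}.
\end{proof}

\subsection{Proof of Corollary \ref{C:zero}}
\begin{proof}
Here $r=0$. By \eqref{product} and Theorem \ref{T:neg}, the numbers $1/\lambda_k$ are the zeros of $\Delta$ in $(1,\infty)$. Put $z=1+\omega^2$ with $\omega>0$. The proof of Theorem \ref{T:neg} shows that $\Phi-\sigma^2\Phi''=z\Phi$, with $\Phi(0)=1$ and $\sigma\Phi'(0)=-\omega^2$. Thus $\Phi(x)=\cos(\omega x/\sigma)-\omega\sin(\omega x/\sigma)$, and
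\[
\Delta=\Phi(h)+\sigma\Phi'(h)=(1+\omega^2)\cos\big(\omega h/\sigma+2\arctan\omega\big).
\]
The argument of the cosine increases from $0$ to $\infty$, which gives the result.
\end{proof}

\section{Role of the parameters}

For a given type, the number of terms in \eqref{Pn} depends only on the sign of $\mu$ and on $h/|\mu|$. The rates affect the eigenvalues but not their number. The numerical FET examples of \cite{LSZ} use Laplace jumps with $h=3$. For every $\sigma$, the expansion then has $10$ terms if $\mu=0.3$ and $11$ terms if $\mu=-0.3$.

The case $m=1$ can be compared directly with \cite{LSZ}. Let $a=b=1/\sigma$. If $h\leq\mu$, Theorem \ref{T:pos} gives the single eigenvalue $\frac12(1+h/\sigma)e^{-\mu/\sigma}$, which is the ratio found in \cite[Corollary 4.2]{LSZ}. If $h\leq-\mu$, Theorem \ref{T:neg} gives
\[
\frac{\Delta(z)}\kappa=1-(1+c)z+\Big(c+\tfrac12e^{(\mu-h)/\sigma}\Big)z^2,\qquad c=\tfrac12\Big(\frac h\sigma-1\Big)e^{\mu/\sigma}.
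\]
The reciprocals of its zeros are the eigenvalues of the two-dimensional recursion in \cite[Corollary 4.4]{LSZ}.

Finally, let $W_0=0$. Geometric and Bernoulli laws are log-concave, so \eqref{decomp} shows that $n\mapsto P(n|0)$ is log-concave, and hence unimodal, for all increments of the form \eqref{Z}. If $p=1$ and $\mu<0$, as in the CUSUM example of Section 2, then $N-1$ is a sum of $m+1$ independent geometric variables. Each has variance $\EE X_k+(\EE X_k)^2$. With $\bar N=\EE_0N-1$, the Cauchy--Schwarz inequality gives
\[
\bar N+\frac{\bar N^2}{m+1}\ \leq\ \operatorname{Var}_0N\ \leq\ \bar N+\bar N^2 .
\]

\end{document}
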